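# A Rate Control Algorithm for Multirate Multicast Sessions with Binary Link Feedback and Convergence Time Polylogarithmic in the Group Size

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Kar, Sarkar and Tassiulas proved that the total utility of multirate multicast receivers can be maximized in the limit when each link reports only whether it is currently overloaded. We show that their iteration can need a number of steps linear in the group size, however its parameters are chosen. We then give a modified algorithm, with the same link feedback, that needs only polylogarithmically many rounds at any fixed accuracy. We assume synchronous operation, feasible minimum rates, and concave utilities of slope at most $A$. For $\gamma$-strongly concave utilities, the mean square error per receiver after $t$ cycles is at most $7A^2/(\gamma^2t)$ in every network, and a cycle takes polylogarithmically many rounds. Without strong concavity, a multiplicative version obtains a fraction $1-\epsilon$ of the optimal utility gain in $\tilde O(\epsilon^{-2})$ rounds. This improves to $\tilde O(\epsilon^{-1})$ for utilities of fixed positive relative curvature. The hidden factors are polylogarithmic in the network size, in $1/\epsilon$, and in a known bound on the dynamic range of the problem.**

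*Keywords*— **Multirate multicast, Congestion control, Binary feedback, Convergence time, Mirror descent.**

## I. Introduction

A multirate multicast session serves each receiver at its own rate, and loads a link with the largest rate requested below that link. Following Kelly [2], a natural goal for rate control is to maximize the sum of the receiver utilities within the link capacities.

Kar, Sarkar and Tassiulas [1] showed that this needs very little from the links. In their algorithm a link stores no price. It signals whether it is overloaded, and the resulting penalty, scaled by a constant $K$, is passed to the fastest downstream receivers of each session. Their main theorem [1, Theorem 1] states that the rates converge to the optimum for vanishing, non-summable step-sizes, provided that $K>A\bar R$. Here $A$ bounds the utility slopes and $\bar R$ bounds the group size.

That theorem gives no convergence time. We show that the time can be linear in $\bar R$, even on trees of depth two. We then reduce this dependence exponentially without changing what the links do. Let $\bar L$ bound the number of links on a route. For feasible problems with concave utilities of bounded slope, the results are as follows.

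- Under the assumptions of [1, Theorem 1], our algorithm converges with an explicit error bound per cycle that does not depend on the network. For fixed utility parameters, rate range and accuracy, it takes $O(\log(\bar L\bar R)\log\log(\bar L\bar R))$ rounds (Theorem 1). The iteration of [1] can take more than $\bar R/2$ (Theorem 3).
- Without strong concavity or differentiability, it reaches *relative* error $\epsilon$ in $\tilde O(\epsilon^{-2})$ rounds. Even the slopes and the range of rates then enter only through logarithms. For utilities of relative curvature $\kappa\in(0,1]$, the bound is $\tilde O(1/(\kappa\epsilon))$ (Theorem 2).

The guarantees hold for the actual rates at the ends of cycles, with no averaging, and those rates are exactly feasible. To our knowledge, these are the first polylogarithmic bounds for this problem with memoryless binary link feedback. We do not claim that the exponents of $\epsilon$ are optimal.

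Sections II and III describe the problem and the feedback model. Section IV gives the algorithm, Section V the theorems, and Section VI the protocol. Section VII discusses earlier work, and Section VIII concludes. All proofs are in the appendices.

## II. Problem Statement

We use the model of [1]. A set $L$ of links with capacities $c_l$ is shared by a set $M$ of sessions, each routed on a fixed tree. Session $m$ has receiver set $R_m$, and $R$ is the disjoint union of these sets. The receivers whose routes contain link $l$ form the set $S_l$.

Receiver $r$ has a rate $x_r\in X_r=[b_r,B_r]$, where $0\le b_r\le B_r\le B$, and a continuous concave utility $U_r$ on $X_r$. Write $X=\prod_rX_r$, $b=(b_r)$ and $U(x)=\sum_rU_r(x_r)$. The loads are

$$y_{lm}(x)=\max_{r\in S_l\cap R_m}x_r,\qquad y_l(x)=\sum_m y_{lm}(x).\tag{1}$$

Throughout, pairs $(l,m)$ with $S_l\cap R_m=\emptyset$ are omitted. The problem is

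$$\mathbf P:\qquad\text{maximize } U(x)\ \text{ over }\ F=\{x\in X:\ y_l(x)\le c_l\ \ \forall l\in L\}.$$

Its optimal value is denoted by $U^*$.

## III. Preliminaries

### A. Terminology

Receivers are the leaves of their session's tree, and the branching points are *junction nodes*. For a receiver or junction node $i$, the *parent* $\pi_i$ is the nearest junction node or source above it. Let $T_i$ be the set of receivers in the subtree of $i$.

Link $l$ is *congested* at $x$ if $y_l(x)>c_l$. The number of congested links between $\pi_i$ and $i$ is $e_i$.

### B. Algorithm Requirements

A link may only test whether its present total traffic exceeds its capacity, and add the outcome to a counter in passing packets. It remembers nothing between tests. Tree nodes communicate only with their parents and children, and only receiver $r$ knows $U_r$.

A *round* is one upward and one downward pass over every tree, with one scalar per message. One iteration of [1] takes one round. As in the analysis of [1], rounds are synchronous. The bounds $A,B,\bar R,\bar L$ and the algorithm parameters are known to the tree nodes.

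### C. Solution Approach

The iteration of [1] is

$$x_r\leftarrow\big[x_r+\lambda_n\big(U_r'(x_r)-Kp_r\big)\big]_{X_r},\tag{2}$$

where $[\cdot]_{X_r}$ is the projection on $X_r$. Each congested link charges one unit to each of its sessions. The unit is divided among the session's downstream receivers of largest current rate, and $p_r$ is the total charged to $r$.

Two features make (2) slow. A link's penalty may reach only one receiver of a group per step. Also, $K$ must be large enough to restrain a whole group, so it is far too large for links that serve few receivers.

We therefore charge the receivers whose rates are largest *after* the update. We also let the penalty factor run through a doubling sequence that ends near $A\bar R$. A large factor is then applied only to links that all smaller factors have failed to clear. The central result, Lemma 2, shows that this procedure can replace a projection on $F$, with an error constant that is the same for all networks.

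## IV. An Optimization Algorithm

### A. Notation

Each receiver first replaces $B_r$ by the smallest maximizer of $U_r$. Lowering a rate never increases a load, so $U^*$ is unchanged, and optimal solutions of the reduced problem are optimal for $\mathbf P$.

Let $U_r'$ be the right derivative on $[b_r,B_r)$, where it is now positive, and set $U_r'(B_r)=0$.

Receiver $r$ uses a *weight* $w_r$ that is positive, bounded and non-increasing on $[b_r,B_r)$. Define

$$H_r(s)=\int_{b_r}^s w_r(\xi)\,d\xi,\qquad D_r(u,s)=\int_u^s(\xi-u)\,w_r(\xi)\,d\xi\ \ge0.\tag{3}$$

Put $H(x)=(H_r(x_r))_r$ and $D(u,x)=\sum_rD_r(u_r,x_r)$. This is a Bregman distance, equal to $\frac12\|u-x\|^2$ when all weights are 1.

For a precision $\zeta>0$, define the rounding map $Q$ by $Q(x)_r=\max\{b_r,\zeta\lfloor x_r/\zeta\rfloor\}$.

### B. An Iterative Algorithm

Start from any $x^{(0)}\in F$, for instance $b$. A *cycle* with step-size $\lambda$ takes $x=x^{(t-1)}$ to $x^+=x^{(t)}$ in two phases.

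*Increase phase.* With the increments $d_r\ge0$ given below, set

$$v_r=\min\{B_r,\ x_r+d_r\}.\tag{4}$$

*Back-off phase.* Set $z^0=Q(v)$. For $j=0,1,\dots,J$, let $\Gamma_j$ be the set of links congested at $z^j$, put $k_j=\lambda2^jK_0$, and set

$$\hat z^{j+1}=\arg\min_{\xi\in X}\Big\{D(\xi,z^j)+k_j\sum_{l\in\Gamma_j}y_l(\xi)\Big\},\qquad z^{j+1}=Q(\hat z^{j+1}).\tag{5}$$

The cycle ends with $x^+=z^{J+1}$.

The objective in (5) is strictly convex. It separates over sessions and depends on the link states only through the counts $e_i$. Section VI computes $z^{j+1}$ exactly, using only additions and comparisons on the messages at junction nodes.

### C. Choice of the Parameters

We use two rules. The second has a parameter $\delta\in(0,B]$, and we write $\sigma_r(s)=s-b_r+\delta$.

| | Additive rule | Multiplicative rule |
|---|---|---|
| $w_r(s)$ | $1$ | $U_r'(s)/\sigma_r(s)$ |
| $d_r$ | $\lambda U_r'(x_r)$ | $(e^\lambda-1)\,\sigma_r(x_r)$ |
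| $K_0$ | $A/\bar L$ | $\lambda\delta A/(B\bar L)$ |
| $\zeta$ | $\lambda^2A^2/(2(J+2)B)$ | $\lambda^2\delta^2/((J+2)B)$ |

In both rules $J=\lceil\log_2(A\bar R/K_0)\rceil$. Let $I$ be the least positive integer with $2^I\zeta>B$. By Proposition 1 below, a cycle takes $(J+1)(I+1)$ rounds.

## V. Convergence Analysis

### A. Assumptions

The first two assumptions are made throughout.

*Assumption 1 (Feasibility):* $b\in F$.

*Assumption 2 (Bounded slope):* $U_r'\le A$ for all $r$, where $0<A<\infty$.

The next two are used only where stated.

*Assumption 3 (Strong concavity):* For some $\gamma>0$, every function $U_r(s)+\gamma s^2/2$ is concave on $X_r$.

*Assumption 4 (Relative curvature):* For some $\kappa\in(0,1]$, every $U_r$ is twice differentiable on $(b_r,B_r)$ and satisfies $-\sigma_rU_r''\ge\kappa U_r'$ there.

Assumptions 1–3 follow from the three assumptions of [1]. No spare capacity at $b$ is required.

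### B. Exact convergence with diminishing step-sizes

**Theorem 1:** *Let Assumptions 1 and 2 hold, and use the additive rule with step-size $\lambda_t>0$ in cycle $t$. Then every $x^{(t)}$ is feasible.*

*(a) If $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$, the distance from $x^{(t)}$ to the set of optimal solutions tends to zero.*

*(b) If Assumption 3 holds and $\lambda_t=1/(\gamma t)$, the unique optimum $x^*$ satisfies*

$$\frac1{|R|}\,\|x^{(t)}-x^*\|^2\le\frac{7A^2}{\gamma^2\,t}\qquad\text{for all }t\ge1.\tag{6}$$

The proof is in Appendix II. Here $J=\lceil\log_2(\bar L\bar R)\rceil$, and in part (b)

$$I=O\big(\log(2+\gamma Bt/A)+\log(J+2)\big).$$

The numbers of sessions and links do not appear, and overestimating $\bar L$ or $\bar R$ costs only logarithmic factors.

Starting in $F$ is no real restriction. By Lemma 1 with $x=b$, one additive back-off phase with $\lambda=B/A$ makes any point of $X$ feasible.

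### C. Approximate convergence with constant step-sizes

Bound (6) is measured on the scale of the largest slope, which is unsatisfactory when rates or utilities differ by orders of magnitude. The multiplicative rule handles this case. Define

$$W=U^*-U(b)+\delta A|R|,\qquad\Lambda=\ln\frac{2B}{\lambda\delta}.$$

**Theorem 2:** *Let Assumptions 1 and 2 hold, and use the multiplicative rule with a constant step-size $\lambda\in(0,\frac12]$. Then every $x^{(t)}$ is feasible, and*

$$U^*-U(x^{(t)})\le(24+7\ln\nu)\,\lambda W\tag{7}$$

*in each of the following cases:*

*(a) $\nu=\lceil\Lambda/\lambda^2\rceil$ and $t\ge2\Lambda^2/\lambda+\Lambda/\lambda^2$;*

*(b) Assumption 4 holds, $\nu=\lceil1/(\kappa\lambda)\rceil$ and $t\ge(2\Lambda+1)/(\kappa\lambda)$.*

The proof is in Appendix III. To interpret the theorem, suppose that a bound $0<V\le U^*-U(b)$ is known, and take $\delta=V/(A|R|)$. Then $W\le2(U^*-U(b))$. For $\epsilon\in(0,1)$, take $\lambda$ to be a small absolute constant times $\epsilon/\ln(2B/(\delta\epsilon))$. Part (a) gives

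$$U(x^{(t)})-U(b)\ge(1-\epsilon)\,\big(U^*-U(b)\big)$$

for every cycle ending after

$$\epsilon^{-2}\,\operatorname{polylog}\big(\bar L|R|AB/(V\epsilon)\big)$$

rounds. Under Assumption 4, the factor $\epsilon^{-2}$ becomes $(\kappa\epsilon)^{-1}$, with $\kappa\epsilon$ in place of $\epsilon$ inside the logarithms.

As an example, consider the $\alpha$-fair objective $\sum_rx_r^{1-\alpha}$ with $b=0$ and a fixed $\alpha\in(0,1)$. Run the algorithm on $U_r(s)=(s+\delta)^{1-\alpha}$, for which $\kappa=\alpha$ and $A=(1-\alpha)\delta^{-\alpha}$. Both the change in the objective and the term $\delta A|R|$ are at most $|R|\delta^{1-\alpha}$. Choosing $\delta$ to make this an $\epsilon$ fraction of the optimum gives relative error $O(\epsilon)$ in $\tilde O(\epsilon^{-1})$ rounds.

### D. A lower bound for the earlier iteration

Iteration (2) has no comparable guarantee, so some change to the algorithm is necessary.

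**Theorem 3:** *For every $N\ge2$ there is an instance satisfying Assumptions 1–3, with $\bar R=N$, $\bar L=A=B=2$ and $\gamma=1$, that has the following property. Run (2) from $b$ with any step-sizes, any penalty factors (which may vary with time), and any integral or fractional splitting allowed in Section III-C. After any $n\le N/2$ updates, the rate vector satisfies $\|x-x^*\|^2/|R|\ge1/32$.*

The proof is in Appendix IV.

## VI. Distributed Implementation

### A. Protocol Description

The increase phase is local to each receiver. Consider one back-off step, with current rates $z$ and gain $k=k_j$. In its first round, the rates are requested and delivered as in [1], and each node reads its count $e_i$. The remaining $I$ rounds find the new rates one binary digit at a time, while the traffic stays at $z$.

For a test rate $\theta$, the *bid* of receiver $r$ is

$$a_r(\theta)=\begin{cases}+\infty,&\theta\le b_r,\\ H_r(z_r)-H_r(\theta)-ke_r,&b_r<\theta\le z_r,\\ -\infty,&\theta>z_r.\end{cases}\tag{8}$$

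Bids travel up the tree, and single bits travel down.

### B. Link and Node Algorithms

**Link $l$'s algorithm:** If the total traffic exceeds $c_l$, add one to the counter of each passing congestion packet.

**Source node's algorithm:** In every search round, send the bit 1 to each child.

**Receiver or junction node $i$'s algorithm:** Set $\ell_i=0$ and mark the node as *tied*. In search round $h=1,\dots,I$:

1. Put $\theta_i=\ell_i+2^{I-h}\zeta$. A receiver's bid is $a_i(\theta_i)$. A junction node's bid is the sum of the numbers sent by its children, minus $ke_i$.
2. If tied, send the positive part of the bid to the parent. Otherwise send 0.
3. Wait for the parent's bit. Choose the bit 0 if the bid is negative, or if the node is tied and the parent's bit is 0. Otherwise choose 1 and set $\ell_i\leftarrow\theta_i$.
4. If the chosen bit differs from the parent's, become untied for the rest of the search. Send the chosen bit to the children.

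After round $I$, receiver $r$ adopts the rate $\max\{b_r,\ell_r\}$.

**Proposition 1:** *This protocol produces exactly the vector $z^{j+1}$ of (5).*

The proof is in Appendix V.

### C. Implementation Issues

Links test the real aggregate traffic, so they need no per-session state. A junction node keeps a constant number of variables beyond its children's rates. Under the multiplicative rule, a receiver must evaluate $H_r$, a one-dimensional integral of its own data.

The analysis treats bids as exact numbers. All proofs allow $\zeta$ to be smaller than tabulated. Under the additive rule, if $k_0/\zeta$ is an integer, every finite transmitted bid is a multiple of $\zeta$ in $[0,\bar RB]$. A bid then fits in $I+\lceil\log_2\bar R\rceil+1$ bits.

Links may be overloaded within a cycle. The rates never exceed $v$, however, so the overload is at most the effect of one increase phase.

## VII. Related Work

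The closest work is [1], which supplies the model, the binary indicator and the counts $e_i$. The same authors gave dual algorithms with stored link prices [3], and Deb and Srikant [4] gave a related primal controller. These papers prove asymptotic convergence.

Polylogarithmic convergence times are known for unicast flows and for packing constraints when richer feedback is available.

- Awerbuch and Khandekar [5] treat linear objectives using prices computed from the numerical link loads.
- Garg and Young [6] maximize weighted unicast throughput using loss fractions. Their time bound is proportional to $\epsilon^{-3}$ and to the ratio of the weights.
- Diakonikolas, Fazel and Orecchia [7] obtain $\tilde O(\epsilon^{-2})$ iterations for $\alpha$-fair packing with fixed $\alpha\in[0,1]$, using exact constraint slacks. The case $\alpha=1$ is accelerated in [8]. For routing constraints and fixed $\alpha\in(0,1)$, Theorem 2(b) improves the exponent in [7], and it does so with binary feedback and multicast sessions.

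Better dependence on $\epsilon$ is possible in stronger models. Beck et al. [9] obtain rate error of order $1/t$ for strongly concave unicast problems, using stored real-valued prices. Diakonikolas and Kornowski [10] solve packing linear programs with $\tilde O(\epsilon^{-1})$ matrix-vector products. We do not improve these two results in their own models. The binary-feedback method of Magnússon et al. [11] also differs from our setting, because its bits update a stored price for every link.

Several ingredients here are borrowed. Alternating objective and feasibility steps goes back to Poljak [12], and a sequential multiplicative method that repeatedly corrects violated constraints appears in [13]. The outer analysis is that of mirror descent [14], and the passage from averages to the last iterate is due to Shamir and Zhang [15]. The search in Section VI combines the threshold decomposition of Hochbaum and Queyranne [16] with the two-pass tree computation of Feigenbaum, Papadimitriou and Shenker [17].

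The new elements are the doubling back-off with its network-independent estimate (Lemma 2), the use of that estimate with utility-dependent weights, and Theorem 3.

## VIII. Concluding Remarks and Future Work

Memoryless binary feedback suffices to approximate the optimal multirate multicast allocation in time polylogarithmic in the group size. The results are analytical and assume synchronous rounds, exact congestion tests and finely adjustable rates. We leave open the extensions to asynchronous sessions, measurement errors and coarse layers, as well as the best exponent of $\epsilon$ for this feedback.

## References

[1] K. Kar, S. Sarkar, L. Tassiulas, "A Scalable, Low-Overhead Rate Control Algorithm for Multirate Multicast Sessions", *IEEE J. Selected Areas in Communications*, vol. 20, 2002.

[2] F. P. Kelly, "Charging and Rate Control for Elastic Traffic", *European Trans. Telecommunications*, vol. 8, 1997.

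[3] K. Kar, S. Sarkar, L. Tassiulas, "Optimization Based Rate Control for Multirate Multicast Sessions", *Proc. IEEE Infocom*, 2001.

[4] S. Deb, R. Srikant, "Congestion Control for Fair Resource Allocation in Networks with Multicast Flows", *IEEE/ACM Trans. Networking*, vol. 12, 2004.

[5] B. Awerbuch, R. Khandekar, "Stateless Distributed Gradient Descent for Positive Linear Programs", *SIAM J. Computing*, vol. 38, 2009.

[6] N. Garg, N. E. Young, "On-Line End-to-End Congestion Control", *Proc. IEEE FOCS*, 2002.

[7] J. Diakonikolas, M. Fazel, L. Orecchia, "Width-Independence Beyond Linear Objectives: Distributed Fair Packing and Covering Algorithms", arXiv:1808.02517.

[8] F. Criado, D. Martínez-Rubio, S. Pokutta, "Fast Algorithms for Packing Proportional Fairness and its Dual", *Proc. NeurIPS*, 2022.

[9] A. Beck, A. Nedić, A. Ozdaglar, M. Teboulle, "An $O(1/k)$ Gradient Method for Network Resource Allocation Problems", *IEEE Trans. Control of Network Systems*, vol. 1, 2014.

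[10] J. Diakonikolas, G. Kornowski, "Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs", arXiv:2611.30805, 2026.

[11] S. Magnússon, C. Enyioha, N. Li, C. Fischione, V. Tarokh, "Convergence of Limited Communications Gradient Methods", arXiv:1603.00316.

[12] B. T. Poljak, "A General Method of Solving Extremum Problems", *Soviet Math. Doklady*, vol. 8, 1967.

[13] S. Bhattacharya, P. Kiss, T. Saranurak, "Dynamic Algorithms for Packing-Covering LPs via Multiplicative Weight Updates", arXiv:2207.07519.

[14] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] O. Shamir, T. Zhang, "Stochastic Gradient Descent for Non-smooth Optimization: Convergence Results and Optimal Averaging Schemes", *Proc. ICML*, 2013.

[16] D. S. Hochbaum, M. Queyranne, "Minimizing a Convex Cost Closure Set", *SIAM J. Discrete Mathematics*, vol. 16, 2003.

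[17] J. Feigenbaum, C. H. Papadimitriou, S. Shenker, "Sharing the Cost of Multicast Transmissions", *J. Computer and System Sciences*, vol. 63, 2001.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

## Appendix I: The Distance $D$ and Its Properties

By (3), $\partial D_r(u,s)/\partial u=H_r(u)-H_r(s)$, which is continuous and strictly increasing in $u$. Splitting the integral in (3) gives the three-point identity

$$D(u,z')-D(u,z)=\langle H(z)-H(z'),\,u-z'\rangle-D(z',z).\tag{9}$$

If $U_r'+\mu H_r$ is non-increasing on $X_r$, integrating it from $s$ to $u$ gives

$$U_r(u)\le U_r(s)+U_r'(s)(u-s)-\mu D_r(u,s).\tag{10}$$

This always applies with $\mu=0$. It applies with $\mu=\gamma$ for the additive rule under Assumption 3, and with $\mu=\kappa$ for the multiplicative rule under Assumption 4. The convention $U_r'(B_r)=0$ preserves the required monotonicity.

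We use three standard facts about finite convex functions [18]:

- The subdifferential of a sum is the sum of the subdifferentials.
- The subgradients of a maximum of coordinates are the probability vectors supported on the maximizing coordinates.
- At a minimizer $\xi$ over $X$, some subgradient $g$ satisfies $\langle g,u-\xi\rangle\ge0$ for all $u\in X$.

Put $Y_j=\sum_{l\in\Gamma_j}y_l$, and apply these facts to (5), extending $D(\cdot,z^j)$ to a differentiable convex function outside $X$. For each pair $(l,m)$ with $l\in\Gamma_j$, we obtain a probability vector $\beta^j_{lm}$ supported on the maximizers of $\hat z^{j+1}$ in $S_l\cap R_m$. The sum $p^j$ of these vectors is a subgradient of $Y_j$ at $\hat z^{j+1}$, and

$$\langle H(\hat z^{j+1})-H(z^j)+k_jp^j,\ u-\hat z^{j+1}\rangle\ge0\qquad\forall u\in X.\tag{11}$$

Decreasing a single coordinate in (11) shows that

$$0\le k_jp^j_r\le H_r(z^j_r)-H_r(\hat z^{j+1}_r)\qquad\text{whenever }\hat z_r^{j+1}>b_r.\tag{12}$$

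Consequently,

$$z^{j+1}\le\hat z^{j+1}\le z^j\le v,\qquad\Gamma_{j+1}\subseteq\Gamma_j.\tag{13}$$

## Appendix II: Proof of Theorem 1

We begin with two lemmas that hold for both rules. Under either rule, the increase phase satisfies

$$0\le H_r(v_r)-H_r(x_r)\le\lambda A\qquad\forall r.\tag{14}$$

For the multiplicative rule, this holds because the difference is at most $A\ln(\sigma_r(v_r)/\sigma_r(x_r))$.

**Lemma 1:** *If $x\in F$ and $v\in X$ satisfy (14), the back-off phase started from $v$ ends in $F$.*

*Proof:* Suppose that link $l$ is congested at $z^{J+1}$. By (13), $l\in\Gamma_J$ and $y_l(\hat z^{J+1})>c_l\ge y_l(x)$. Hence $y_{lm}(\hat z^{J+1})>y_{lm}(x)$ for some $m$.

Choose $r$ with $\beta^J_{lm,r}\ge1/\bar R$. Then $\hat z_r^{J+1}=y_{lm}(\hat z^{J+1})>x_r\ge b_r$, so (12)–(14) give

$$k_J/\bar R\le H_r(z_r^J)-H_r(\hat z_r^{J+1})<H_r(v_r)-H_r(x_r)\le\lambda A.$$

This contradicts $k_J\ge\lambda A\bar R$. □

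By induction, every $x^{(t)}$ is feasible under either rule.

**Lemma 2:** *In a cycle started from $x\in F$, every $u\in F$ satisfies*

$$D(u,x^+)\le D(u,v)+4D(x,v)+E,\tag{15}$$

*where $E=\lambda^2A^2|R|$ for the additive rule and $E=2\lambda^2\delta A|R|$ for the multiplicative rule.*

*Proof:* Let $\Delta_j=D(u,\hat z^{j+1})-D(u,z^j)$. By (9), (11) and the subgradient inequality,

$$\Delta_j\le k_j\big(Y_j(u)-Y_j(\hat z^{j+1})\big)-D(\hat z^{j+1},z^j).$$

The links of $\Gamma_j$ are congested at $z^j$ but not at $u$, so $Y_j(u)\le Y_j(z^j)$. Therefore

$$\Delta_j\le k_j\big(Y_j(z^j)-Y_j(\hat z^{j+1})\big)-D(\hat z^{j+1},z^j).\tag{16}$$

Write $f^j=z^j-\hat z^{j+1}\ge0$.

*Step 1: Rounding.* Let $\bar w$ be $1$ for the additive rule and $A/\delta$ for the multiplicative rule, so that $w_r\le\bar w$. One application of $Q$ moves each coordinate by less than $\zeta$. By (3), it raises $D(u,\cdot)$ by at most $|R|B\bar w\zeta$. There are $J+2$ applications, which together contribute at most $E/2$.

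*Step 2: The step $j=0$.* Each receiver uses at most $\bar L$ links, so $Y_0(z^0)-Y_0(\hat z^1)\le\bar L\sum_rf^0_r$. For the additive rule, (16) gives

$$\Delta_0\le\sum_r\Big(k_0\bar Lf_r^0-\tfrac12(f_r^0)^2\Big)\le\tfrac12|R|(k_0\bar L)^2=E/2.$$

For the multiplicative rule, it gives $\Delta_0\le|R|k_0\bar LB=E/2$.

It remains to prove that $\sum_{j=1}^J\Delta_j\le4D(x,v)$.

*Step 3: A subgradient from the preceding step.* Fix $j\ge1$. Call a pair $(l,m)$ with $l\in\Gamma_j$ *active* if $y_{lm}(z^j)>y_{lm}(b)$. Since $\Gamma_j\subseteq\Gamma_{j-1}$, we may define

$$q^j=k_{j-1}\sum_{(l,m)\text{ active}}\beta^{j-1}_{lm}.$$

By the definition of $Q$,

$$y_{lm}(z^j)=\max\big\{y_{lm}(b),\ \zeta\lfloor y_{lm}(\hat z^j)/\zeta\rfloor\big\}.$$

For an active pair, every $r$ in the support of $\beta^{j-1}_{lm}$ therefore has $z^j_r=y_{lm}(z^j)>b_r$. In particular, $\beta_{lm}^{j-1}$ is a subgradient of $y_{lm}$ at $z^j$. For an inactive pair, $y_{lm}(\xi)\ge y_{lm}(b)=y_{lm}(z^j)$ for all $\xi\in X$. Summing over the pairs,

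$$k_{j-1}\big(Y_j(z^j)-Y_j(\xi)\big)\le\langle q^j,\,z^j-\xi\rangle\qquad\forall\xi\in X.\tag{17}$$

Moreover, $q^j\le k_{j-1}p^{j-1}$, and $q_r^j>0$ implies $\hat z_r^j>b_r$. Thus (12) and (13) give

$$0\le q^j_r\le H_r(z_r^{j-1})-H_r(z_r^j).\tag{18}$$

In the rest of the proof, sums over $r$ include only receivers with $q_r^j>0$. For these receivers, (18) implies $z_r^j<B_r$, so $w_r(z_r^j)>0$.

*Step 4: The cost of one step.* Because $w_r$ is non-increasing,

$$D_r(\hat z_r^{j+1},z_r^j)\ge\tfrac12w_r(z_r^j)(f_r^j)^2.$$

Use this in (16), together with $k_j=2k_{j-1}$ and (17) at $\xi=\hat z^{j+1}$:

$$\Delta_j\le\sum_r\Big(2q_r^jf_r^j-\tfrac12w_r(z_r^j)(f_r^j)^2\Big)\le\sum_r\frac{2(q_r^j)^2}{w_r(z_r^j)}.$$

Since $x$ is feasible, $Y_j(x)\le Y_j(z^j)$, and (17) at $\xi=x$ gives $\langle q^j,z^j-x\rangle\ge0$. Adding four times this quantity,

$$\Delta_j\le4\sum_r\left[\frac{(q_r^j)^2}{2w_r(z_r^j)}+q_r^j\,(z_r^j-x_r)\right].\tag{19}$$

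*Step 5: Summation over the steps.* By (18), there is $s_r^j\in(z_r^j,z_r^{j-1}]$ with $H_r(s_r^j)-H_r(z_r^j)=q_r^j$. For $s\ge z_r^j$ we have $H_r(s)-H_r(z_r^j)\le w_r(z_r^j)(s-z_r^j)$. Hence

$$\int_{z_r^j}^{s_r^j}(s-z_r^j)\,w_r(s)\,ds\ \ge\ \int_{z_r^j}^{s_r^j}\frac{H_r(s)-H_r(z_r^j)}{w_r(z_r^j)}\,w_r(s)\,ds\ =\ \frac{(q_r^j)^2}{2w_r(z_r^j)}.$$

The bracket in (19) is therefore at most $\int_{z_r^j}^{s_r^j}(s-x_r)w_r(s)\,ds$.

For fixed $r$, the intervals $(z_r^j,s_r^j]$ are disjoint subsets of $[b_r,v_r]$. The integrand is nonpositive below $x_r$ and nonnegative above it. So the sum of these integrals over $j$ is at most

$$\int_{x_r}^{v_r}(s-x_r)\,w_r(s)\,ds=D_r(x_r,v_r).$$

Summing over $r$ completes the proof. □

*Proof of Theorem 1:* Under the additive rule, $v$ is the projection of $x+\lambda U'(x)$ on $X$, and $\|v-x\|^2\le\lambda^2A^2|R|$. Projection is nonexpansive, so Lemma 2 gives, for all $u\in F$,

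$$\|x^+-u\|^2\le\|x-u\|^2-2\lambda\langle U'(x),u-x\rangle+7\lambda^2A^2|R|.\tag{20}$$

(a) Let $\rho_t$ be the squared distance from $x^{(t)}$ to the optimal set of the reduced problem. By (20) and (10),

$$\rho_t\le\rho_{t-1}-2\lambda_t\big(U^*-U(x^{(t-1)})\big)+7\lambda_t^2A^2|R|.$$

Fix $\epsilon>0$. By compactness, there is $c>0$ such that $U^*-U\ge c$ at all feasible points whose squared distance is at least $\epsilon$. For large $t$, we therefore have $\rho_t\le\rho_{t-1}-c\lambda_t$ if $\rho_{t-1}\ge\epsilon$, and $\rho_t\le2\epsilon$ otherwise. Since $\sum_t\lambda_t=\infty$, the second case occurs infinitely often. Hence $\rho_t\le2\epsilon$ for all large $t$.

(b) For feasible $x$, strong concavity and optimality give $U^*-U(x)\ge\frac\gamma2\|x-x^*\|^2$. Together with (10), this yields $\langle U'(x),x^*-x\rangle\ge\gamma\|x-x^*\|^2$. Put $C=7A^2|R|/\gamma^2$. Then (20) becomes

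$$\rho_t\le(1-2/t)\,\rho_{t-1}+C/t^2.$$

Thus $\rho_1\le C$. If $t\ge2$ and $\rho_{t-1}\le C/(t-1)$, then

$$\rho_t\le\frac Ct\Big(\frac{t-2}{t-1}+\frac1t\Big)\le\frac Ct.$$

This proves (6). □

## Appendix III: Proof of Theorem 2

Feasibility follows from Lemma 1. Fix an optimal solution $x^*$ of the reduced problem, and put $\Phi_t=D(x^*,x^{(t)})$. Note that $\Lambda\ge\ln4>1$.

*Step 1: One cycle.* For feasible $x$, concavity gives

$$\sum_r\sigma_r(x_r)U_r'(x_r)\le U(x)-U(b)+\delta A|R|\le W.\tag{21}$$

Since the weights are non-increasing and $\lambda\le\frac12$, it follows that $D(x,v)\le\frac12(e^\lambda-1)^2W\le\lambda^2W$. Lemma 2 then gives

$$D(u,x^+)\le D(u,v)+6\lambda^2W\qquad\forall u\in F.\tag{22}$$

Join $x$ to $v$ by the path

$$x_r(\tau)=\min\{B_r,\ x_r+(e^\tau-1)\sigma_r(x_r)\},\qquad0\le\tau\le\lambda.$$

By (10) and (21), $U(x(\tau))\le U(x)+2\tau W$. The function $\phi(\tau)=D(u,x(\tau))$ is Lipschitz. Recalling that $U_r'(B_r)=0$, we have almost everywhere

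$$\phi'(\tau)=\sum_r\big(x_r(\tau)-u_r\big)\,U_r'(x_r(\tau)).\tag{23}$$

By (10), $\phi'(\tau)\le U(x)-U(u)+2\tau W$. Integrating and using (22),

$$D(u,x^+)\le D(u,x)-\lambda\big(U(u)-U(x)\big)+7\lambda^2W\qquad\forall u\in F.\tag{24}$$

*Step 2: The last iterate.* This step follows [15]. Let $G=7\lambda W$, and let $\bar U_n$ be the mean of $U(x^{(i)})$ over $t-n<i\le t$. Apply (24) with $u=x^*$ and $x=x^{(i)}$, and sum over $t-\nu<i\le t$:

$$U^*-\bar U_\nu\le\frac{\Phi_{t-\nu+1}}{\lambda\nu}+G.$$

For $1\le n<\nu$, take $u=x^{(t-n)}$ instead and sum over $t-n\le i\le t$. This gives $n\big(U(x^{(t-n)})-\bar U_n\big)\le(n+1)G$, that is, $\bar U_{n+1}\le\bar U_n+G/n$. Since $\bar U_1=U(x^{(t)})$,

$$U^*-U(x^{(t)})\le\frac{\Phi_{t-\nu+1}}{\lambda\nu}+7\lambda W(2+\ln\nu).\tag{25}$$

It remains to bound $\Phi$. From $w_r\le A/\delta$ we get the initial estimate

$$\Phi_0\le(B/\delta)^2W=\tfrac14\lambda^2e^{2\Lambda}W.\tag{26}$$

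Below we also use $1-e^{-a}\ge3a/4$ for $0\le a\le\frac12$.

*Step 3: Case (a).* We claim that for all $u,s\in X_r$,

$$(s-u)U_r'(s)+D_r(u,s)/\Lambda\le2\big(U_r(s)-U_r(b_r)\big).\tag{27}$$

If $s\le u$, then

$$D_r(u,s)\le(u-s)U_r'(s)\ln\frac{\sigma_r(u)}{\sigma_r(s)}\le\Lambda(u-s)U_r'(s),$$

so the left side of (27) is nonpositive. If $s>u$, then $(s-u)U_r'(s)\le U_r(s)-U_r(u)$ by concavity. Also $D_r(u,s)\le U_r(s)-U_r(u)$, because $\xi-u\le\sigma_r(\xi)$ in (3). This proves (27).

Taking $u=x^*$ in (23) and using (27) gives $\phi'\le-\phi/\Lambda+2(1+2\tau)W$. Hence $\phi(\lambda)\le e^{-\lambda/\Lambda}\phi(0)+3\lambda W$. With (22),

$$\Phi_i\le e^{-\lambda/\Lambda}\Phi_{i-1}+6\lambda W,\qquad\text{so}\qquad\Phi_i\le e^{-\lambda i/\Lambda}\Phi_0+8\Lambda W.$$

By (26), $\Phi_i\le9\Lambda W$ for all $i\ge2\Lambda^2/\lambda$. This range includes $i=t-\nu+1$, so the first term of (25) is at most $9\lambda W$. Inequality (7) follows.

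*Step 4: Case (b).* Taking $u=x^*$ in (23) and using (10) with $\mu=\kappa$ gives $\phi'\le-\kappa\phi+2\tau W$. With (22),

$$\Phi_i\le e^{-\kappa\lambda}\Phi_{i-1}+7\lambda^2W,\qquad\text{so}\qquad\Phi_i\le e^{-\kappa\lambda i}\Phi_0+\frac{28\lambda W}{3\kappa}.$$

By (26), $\Phi_i\le10\lambda W/\kappa$ for all $i\ge2\Lambda/(\kappa\lambda)$. This range again includes $i=t-\nu+1$. The first term of (25) is at most $10\lambda W$, and (7) follows. □

## Appendix IV: Proof of Theorem 3

Take two sessions on disjoint trees. In each tree, one link joins the source to a junction node, and $N$ further links lead to the receivers $1,\dots,N$. In both sessions, receiver $i$ has

$$b_i=\frac{i}{4N},\qquad B_i=b_i+1,\qquad U_i(s)=2(s-b_i)-\tfrac12(s-b_i)^2.$$

The first link of session 1 has capacity $\frac12$. All other links have capacity 2 and are never congested. The optimal rate of receiver $i$ is $\frac12$ in session 1 and $b_i+1$ in session 2.

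Call a receiver *untouched* if all its penalties so far have been zero. All receivers of session 2 remain untouched. By (2), after $n$ updates every untouched receiver $i$ has rate $b_i+s_n$, where $s_n$ depends neither on $i$ nor on the session.

The untouched receivers of session 1 thus have distinct rates, and at most one of them has the largest rate in that session. Each update therefore touches at most one of them.

After $n\le N/2$ updates, at least $N/2$ indices $i$ have the same rate in both sessions. The two optimal rates for such an index differ by more than $\frac12$, so the index contributes at least $\frac18$ to $\|x-x^*\|^2$. Hence $\|x-x^*\|^2\ge N/16=|R|/32$. □

## Appendix V: Proof of Proposition 1

Fix a session $m$. Extend (8) to junction nodes by

$$a_i(\theta)=\sum_{i':\,\pi_{i'}=i}\max\{0,a_{i'}(\theta)\}-ke_i.$$

Every $a_i$ is non-increasing and left-continuous, and $a_i(0)=+\infty$. So there is $\eta_i\in[0,\infty]$ such that $a_i(\theta)\ge0$ exactly when $\theta\le\eta_i$.

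Give the source the value $\xi=\max\{B,(2^I-1)\zeta\}$, and define $\xi_i=\min\{\xi_{\pi_i},\eta_i\}$ down the tree. For each receiver, $b_r\le\xi_r\le z_r$.

*Step 1: The receiver values $\xi_r$ solve (5).* By (13), it suffices to minimize over vectors $u$ with $b\le u\le z$. For $\theta>0$, call $Z\subseteq R_m$ *admissible* if it contains every $r$ with $\theta\le b_r$ and no $r$ with $\theta>z_r$. Define its profit as

$$P_\theta(Z)=\sum_{r\in Z:\ b_r<\theta}\big(H_r(z_r)-H_r(\theta)\big)-k\sum_{i:\ T_i\cap Z\ne\emptyset}e_i.$$

The level sets of $u$ are admissible. The session's part of the objective in (5) is

$$\sum_{r\in R_m}D_r(u_r,z_r)+k\sum_ie_i\max_{r\in T_i}u_r=\text{const}-\int_0^\infty P_\theta(\{r:u_r\ge\theta\})\,d\theta.$$

For fixed $\theta$, replace the infinities in (8) by sufficiently large finite rewards and losses. This enforces admissibility and changes the sign of no bid.

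We claim that $\max\{0,a_i(\theta)\}$ is the largest profit obtainable within $T_i$, counting the charges at $i$ and below. This is clear for a receiver. For a junction node, by induction, a nonempty set earns at most $a_i(\theta)$, while the empty set earns 0. If $a_i(\theta)\ge0$, the union of the children's optimal sets earns $a_i(\theta)$, which proves the claim.

Hence $P_\theta$ is maximized by the set of receivers whose whole path has nonnegative bids. That set is $\{r:\xi_r\ge\theta\}$. So $\xi$ maximizes the integrand for every $\theta$, and it is the minimizer in (5).

*Step 2: The protocol finds the digits of $\xi$.* We show by induction that, before round $h$, the number $\ell_i$ is the largest multiple of $2^{I-h+1}\zeta$ not exceeding $\xi_i$, and that $i$ is tied exactly when $\ell_i=\ell_{\pi_i}$. For the source, define $\ell$ by the same property; all its digits are 1, as the protocol prescribes. The statement holds for $h=1$.

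A tied node tests the same rate as its parent. For an untied node, $\xi_i\le\xi_{\pi_i}$ and the induction hypothesis give

$$\max\{\xi_i,\theta_i\}<\ell_{\pi_i}\le\min\{\xi_{\pi_i},\theta_{\pi_i}\}.$$

So $\eta_i=\xi_i<\theta_{\pi_i}$, and the number 0 that the node sends equals $\max\{0,a_i(\theta_{\pi_i})\}$. Working upward from the leaves, every node therefore computes its true bid $a_i(\theta_i)$.

Now $\xi_i\ge\theta_i$ exactly when $a_i(\theta_i)\ge0$ and $\xi_{\pi_i}\ge\theta_i$. The last condition always holds for an untied node, and for a tied node it is reported by the parent's bit. Thus each chosen bit is the next digit of $\xi_i$, which completes the induction.

After round $I$ we have $\ell_r=\zeta\lfloor\xi_r/\zeta\rfloor$, so the receivers adopt $Q(\hat z^{j+1})=z^{j+1}$. □
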